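# Fair Set Cover at the Price of Set Cover, for Logarithmically Many Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair set cover, each of $\ell$ possibly overlapping groups must have its coverage requirement met with certainty, and each individual must be covered with a prescribed probability. Without these constraints, instances of frequency $f$ admit an $f$-approximation. With them, or even with the group constraints alone, known algorithms lose an additive term of $\ell$ times the largest cost, lose $\log\ell$ in the ratio, or take time $N^{\Omega(\ell)}$ on inputs of length $N$.

We give a $(1+\varepsilon)\max\{f,2\}$-approximation that violates no constraint and runs in time $2^{O(\ell/\varepsilon^6)}N^{O(1)}$. It is therefore polynomial for $\ell=O(\log N)$. This range is best possible: under the randomized Exponential Time Hypothesis (ETH), no constant ratio is achievable in polynomial time if $\omega(\log N)$ groups are allowed, even when the sets are disjoint. The ratio $\max\{f,2\}$ matches known conditional lower bounds for every fixed $f$.

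## 1 Introduction

A public agency that places clinics or transmitters can seldom afford to serve everyone. It may instead promise each protected group that enough of its members will be served, and promise each person a minimum chance of service. The list of protected groups grows quickly once age, region, income and their intersections are considered. It then matters how both the cost of the solution and the time needed to find it depend on the length of that list.

Duppala et al. [2026] formalize these promises as the problem FairSC-IF. The input has a ground set $\mathcal P$, sets $S_1,\dots,S_m$ with costs $w_i\ge0$, groups $P_1,\dots,P_\ell$ with requirements $k_1,\dots,k_\ell$, and a probability $p_j$ for each element $j$. Every element lies in at most $f$ sets. Their algorithm meets both kinds of promise at expected cost $f\cdot\mathrm{OPT}+\ell\max_i w_i$. The first term is the classical guarantee for set cover. The second can be much larger, and the known way to remove it is to enumerate about $\ell/\varepsilon$ sets of an optimal solution. That takes polynomial time only for constant $\ell$.

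This paper asks how many groups can be protected in polynomial time while keeping the classical guarantee. We show that the answer is $\Theta(\log N)$.

## 2 Preliminaries and Problem Formulation

We allow weighted groups: group $c$ gives each element $j$ a rational weight $a_c(j)\ge0$. An ordinary group is the case where $a_c$ is the indicator of $P_c$. We identify a collection of sets with its index set $B\subseteq[m]$ and write $\mathrm{cov}(B)=\bigcup_{i\in B}S_i$. For a vector $u$ and a set $A$, we write $u(A)=\sum_{i\in A}u_i$. A collection $B$ is *feasible* if

$$a_c(\mathrm{cov}(B))\ge k_c\qquad\forall c\in[\ell].\tag{GF}$$

From here on, $f$ denotes the larger of the frequency and $2$. The input length is $N$, and $\ell\ge1$.

**Definition of Individual Fairness.** A *fair lottery* is a distribution over feasible collections $B$ such that

$$\Pr[j\in\mathrm{cov}(B)]\ge p_j\qquad\forall j\in\mathcal P.\tag{IF}$$

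**Performance Criteria.** We assume that a fair lottery exists, which can be checked by taking all sets. OPT is the least expected cost of a fair lottery.

The natural relaxation of (GF) is

$$\min\Big\{w\cdot x:\ y_j\le\sum_{i:j\in S_i}x_i\ \ \forall j,\quad a_c\cdot y\ge k_c\ \ \forall c,\quad 0\le x,y\le1\Big\}.\tag{1}$$

We use the additive guarantee of Bandyapadhyay et al. [2023] and Duppala et al. [2026] as a subroutine, and recall the former's proof.

**Lemma 1.** *A solution $(x,y)$ of (1) can be rounded in polynomial time to a feasible collection of cost at most $f\,(w\cdot x)+\ell\max_iw_i$.*

*Proof.* Assign each element to a set containing it with the largest $x_i$. Let $A_{ci}$ be the $a_c$-weight assigned to $i$. The vector $\min\{1,fx\}$ lies in $\{x':Ax'\ge k,\ 0\le x'\le1\}$. A cheapest vertex of this polytope has at most $\ell$ fractional coordinates. Round them up. □

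**Two Probabilistic Tools.** Let $R$ be a random set that contains each item independently.

1. The probability that several decreasing events all hold for $R$ is at least the product of their probabilities [Harris, 1960].
2. Let $g$ be monotone submodular with $g(\emptyset)=0$ and $g(\{i\})\le b$ for all $i$. If $\mu=\mathbb E\,g(R)$, then $\Pr[g(R)\le\mu/2]\le e^{-\mu/(8b)}$ [Vondrák, 2010].

## 3 Related Work and Contributions

For group constraints alone, Bera et al. [2014] gave an $O(\log\ell)$-approximation for vertex cover. For frequency $f$, the known polynomial-time ratios are $O(f+\log\ell)$ [Inamdar and Varadarajan, 2018; Chekuri et al., 2022] and about $(f+1)\ln\ell$ [Hung and Kao, 2022].

Ratios independent of $\ell$ are known when $\ell$ is fixed. Bandyapadhyay et al. [2023] obtain $f+\varepsilon$ for unit costs in time $N^{O(\ell/\varepsilon)}$. Bajpai et al. [2025] obtain $(1+\varepsilon)\frac e{e-1}(1+\beta)$ for deletion-closed set systems with an LP-based $\beta$-approximation for set cover. Both enumerate a number of sets that grows with $\ell$.

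The parameterized algorithms of Inamdar et al. [2024] and Kundu et al. [2026] for several groups take the solution size as a further parameter, and meet a $1-\varepsilon$ fraction of each requirement. Bredereck et al. [2020] show that weighted set multicover is fixed-parameter tractable in the number of constraints. In our terms, that is the case of disjoint sets that each contribute $0$ or $1$ to each group.

### 3.1 Limitations of prior techniques

Relaxation (1) has an unbounded integrality gap. Adding knapsack-cover inequalities still leaves the $\Omega(\log\ell)$ gap of set cover. Enumeration avoids the gap but puts $\ell$ in the exponent of $N$.

The usual substitute for enumeration is to replace each expensive set by one with approximately the same contributions. This loses (GF). The shortfall may be tiny and still be expensive to repair, and an approximate repair creates the same problem at a smaller scale.

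### 3.2 Our Contributions

Theorem 1 gives a $(1+\varepsilon)f$-approximation for FairSC-IF in time $2^{O(\ell/\varepsilon^6)}N^{O(1)}$. The hidden constants do not depend on $f$. To our knowledge, no constant ratio was previously known in time $g(\ell)N^{O(1)}$ for any function $g$, even for colorful vertex cover or $\ell$-dimensional covering knapsack. Both now have ratio $2+\varepsilon$. Section 5 shows that the ratio and the single-exponential dependence on $\ell$ are optimal under standard hypotheses. Our constants are large, and we make no claim of practicality.

The algorithm buys sets until the remaining instance has a low-cost solution that exceeds *every* remaining requirement by a constant factor. An approximate search then meets the requirements exactly. Until this slack appears, we can either make a local-ratio step or sample an expensive set of the optimum with good probability. Steering the process requires guesses about each group, and these guesses expire as its remaining requirement shrinks. A system of prices ensures that only $O_\varepsilon(\ell)$ of them are ever needed.

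Several ingredients come from earlier work:

- Truncated local-ratio prices are due to Bar-Yehuda [2001].
- Lokshtanov et al. [2024] use extra similar sets to absorb rounding errors.
- The alternative between a spread distribution and a branching step resembles that of Alweiss et al. [2021].
- Lemma 2 combines random separation [Cai et al., 2006] with a refinement of trimming [Ibarra and Kim, 1975].
- The passage to lotteries by duality follows Carr and Vempala [2002] and Anegg et al. [2022].

## 4 Algorithmic Results

We first treat (GF) alone. Individual fairness will cost one additional group. Suppose we are given a positive budget within which some feasible collection $O$ exists. Scale the budget to $1$ and delete all sets of cost greater than $1$. Let $1/\varepsilon\ge6$ be an integer, and put

$$\alpha=(1+\varepsilon)f,\quad \gamma=\frac\varepsilon4,\quad \rho=\frac\varepsilon\ell,\quad \kappa=\frac{\varepsilon\gamma}{128},\quad C=\frac{512}{\kappa^2},\quad \lambda=\frac{\varepsilon f}{3C\ell},\quad q_0=\frac{\gamma}{512f}.$$

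A set is *cheap* if $w_i\le\lambda$ and *expensive* otherwise. These terms always refer to the original costs. Let $L$ and $H$ be the cheap and expensive parts of $O$, so that $|H|\le1/\lambda$. For an expensive set $i$, put $q_i=q_0(\lambda/w_i)^2$.

The following search procedure is proved in Appendix A.

**Lemma 2.** *Let $\mathcal A\subseteq[m]$, $K\ge0$, $\delta\in(0,1/4]$ and $\zeta\in(0,1/2]$. Suppose we are given at most three nonnegative cost vectors and, for each $c\in[\ell]$, a class $\mathcal A_c\subseteq\mathcal A$ and element weights $b_c\ge0$. For $X\subseteq\mathcal A$ and $y\in[0,1]^{\mathcal P}$, define*

$$\mathrm{val}_c(X,y)=b_c(\mathrm{cov}(X\cap\mathcal A_c))+\sum_{j\notin\mathrm{cov}(X\cap\mathcal A_c)}b_c(j)\,y_j .$$

*In time $(2f/\delta)^K(2/\delta)^{O(\ell)}\log(1/\zeta)$ times a polynomial, one can compute a random list of subsets of $\mathcal A$ with the following property. Fix any $y$, and any $Z\subseteq\mathcal A$ with $|Z|\le K$ whose costs are all at most $1/2$. With probability at least $1-\zeta$, the list contains an $X$ whose costs exceed those of $Z$ by at most $\delta$ and which satisfies*

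$$\mathrm{val}_c(X,y)\ge\min\{1,\mathrm{val}_c(Z,y)\}-2\delta\qquad\forall c.$$

**FairLocalRatio Algorithm.** The algorithm maintains a collection $V$ of purchased sets, residual costs $w'$, and a price $t_c$ for each group. Initially $V=\emptyset$, $w'=w$ and $t_c=0$. At any moment, write

$$U=\mathcal P\setminus\mathrm{cov}(V),\qquad r_c=k_c-a_c(\mathrm{cov}(V)),\qquad g_c(B)=a_c(\mathrm{cov}(B)\cap U),$$

and abbreviate $g_c(\{i\})$ to $g_c(i)$. Since $O$ is feasible, $g_c(O)\ge r_c$ always holds.

Each group is *active* or *retired*. Initially the active groups are those with $k_c>0$. An active group $c$ *offers* $t_c\min\{r_c,g_c(i)\}$ to set $i$. A set $i\notin V$ is *tight* if its offers sum to $w'_i$.

The algorithm makes guesses about $O$, each uniformly at random among the possible answers. The life of an active group is divided into *epochs*. At the start of each epoch the group has no label, and we guess whether $g_c(O)\ge2r_c$. If the guess is yes, the group retires.

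The main loop repeatedly applies the first applicable rule among the following five.

**Buy.** If some set $i$ is tight, do the following for each active group $c$, and then add $i$ to $V$.

- If $g_c(i)\ge r_c$, subtract the offer of $c$ from $w'_i$ and retire $c$.
- Otherwise, $c$ *pays* $t_ca_c(j)$ for each $j\in S_i\cap U$. This amount is subtracted from the residual cost of every set containing $j$.

After the purchase, each active group whose payments in its current epoch total at least $\gamma\rho/8$ starts a new epoch.

**Raise.** If an active group has $t_c<\rho/r_c$, increase $t_c$ until $t_c=\rho/r_c$ or some set becomes tight.

**Label.** If an active group $c$ has no label, run the following greedy procedure for each $s=1,\dots,3C\ell$. Start from $D=\emptyset$. While $g_c(D)<r_c$ and some set with $w_i\le s\lambda$ increases $g_c(D)$ by at least $r_c/s$, add that set to $D$. The run *fails* if it stops with $g_c(D)<r_c$.

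Let $\sigma_c$ be the largest $s$ that fails, or $0$ if none does. If $\sigma_c\ge1$, record $G_c=\mathrm{cov}(D)\cap U$ from the run $s=\sigma_c$. If $\sigma_c<3C\ell$, record the output $D_c$ of the run $s=\sigma_c+1$. From then on $V\cup D_c$ satisfies group $c$. Since $D_c$ has at most $\sigma_c+1$ sets,

$$w(D_c)\le(\sigma_c+1)^2\lambda.\tag{2}$$

Now guess one of three labels.

| Label | Class $\mathcal E_c$ | The guess is correct if |
|---|---|---|
| cheap | none | $g_c(L)\ge(1-\gamma/2)r_c$ |
| medium | $\{i:\lambda<w_i\le\sigma_c\lambda\}$ | $g_c(H\cap\mathcal E_c)\ge\gamma r_c/4$ |
| large | $\{i:w_i>\max\{1,\sigma_c\}\lambda\}$ | $g_c(H\cap\mathcal E_c)\ge\gamma r_c/4$ |

Some label is correct, because $g_c(L)+g_c(H)\ge r_c$.

**Reduce.** Let $Q$ be the polytope of vectors $x$, indexed by the cheap sets outside $V$, that satisfy $0\le x\le1$, $w\cdot x\le1$, and

$$\sum_ix_i\,g_c(i)\ge(1-\gamma)r_c\qquad\text{for every active $c$ labeled cheap.}$$

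Abort if $Q$ is empty. The rule applies if no point of $Q$ has all coordinates at most $1/\alpha$. In that case, LP duality gives a probability vector $z$ with $z\cdot x>1/\alpha$ for all $x\in Q$. Subtract from $w'$ the smallest multiple of $z$ that makes some set tight.

**Probe.** Let $\mathcal A$ consist of the expensive sets outside $V$. If $\mathcal A=\emptyset$, go to Finish. Otherwise guess $\hat w\in\{0,\varepsilon,2\varepsilon,\dots,1\}$. This guess is correct if $w'(H)\le\hat w\le w'(H)+\varepsilon$. Call $T\subseteq\mathcal A$ a *twin* if

$$w(T)\le2,\qquad w'(T)\le\hat w+\varepsilon,\qquad g_c(T\cap\mathcal E_c)\ge\gamma r_c/16,$$

where the last condition ranges over the active groups labeled medium or large.

Put $q_*=q_0\lambda^2$, which is at most every $q_i$, and $M=\lceil\log_2(2m)/q_*\rceil$. Start with $u_i=1$ for $i\in\mathcal A$, and perform up to $M$ rounds of the following.

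1. Set $z_i=u_i/(q_i\,u(\mathcal A))$.
2. Call Lemma 2 with $K=1/\lambda$, $\delta=\varepsilon/2$ and cost vectors $w/2$, $w'/2$, $z/2$. For active groups labeled medium or large, use $\mathcal A_c=\mathcal E_c\cap\mathcal A$ and $b_c=8a_c\mathbf 1_U/(\gamma r_c)$. For the other groups, use $b_c=0$.
3. If the list contains a twin $T$ with $z(T)\le2$, multiply $u_i$ by $1+q_*/q_i$ for each $i\in T$.
4. Otherwise, *draw* one set $i\in\mathcal A$ with probability $q_iz_i$, lower $w'_i$ until $i$ is tight, and return to the main loop. The draw is correct if $i\in H$.

If all $M$ rounds find a twin, go to Finish.

**Finish.** Guess a set $J$ of active groups with $\sigma_c<3C\ell$. Call Lemma 2 on $\mathcal A$ with all $\mathcal A_c=\mathcal A$, $K=4/\lambda$, $\delta=\kappa/4$ and the cost vector $w'/8$. Use $b_c=a_c\mathbf 1_U/((1+\kappa)r_c)$ for groups $c\notin J$ with $r_c>0$, and $b_c=0$ otherwise.

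For each $X$ in the list, consider what remains of the requirements of the groups outside $J$ after taking $V\cup X$. Solve (1) for this remaining instance, using the cheap sets outside $V$ with costs $w'$. If it is feasible, round it by Lemma 1 to a collection $X'$. Return the cheapest of the collections $V\cup X\cup X'\cup\bigcup_{c\in J}D_c$, and abort if there is none. Every such collection is feasible.

### 4.1 Correctness and Fairness Guarantees

Call a run *correct* if all its guesses and draws are correct and no call to Lemma 2 fails. For a call in Probe, failure refers to the pair $(Z,y)=(H\setminus V,0)$, when this pair meets the hypotheses of the lemma. For Finish, the correct $J$ and the relevant pair $(Z,y)$ are supplied by Lemma 5 below. In both cases the pair is determined before the call.

A correct run maintains four invariants between applications of rules.

1. **Affordable Offers.** We have $w'\le w$, and $w'_i=0$ for $i\in V$. The offers to any $i\notin V$ sum to at most $w'_i$. Every active group has $r_c>0$ and $t_c\le\rho/r_c$.
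2. **Safe Retirement.** Every retired group has $g_c(O)\ge2r_c$.
3. **Accurate Labels.** Let $c$ be active and labeled, and let $r_c^\circ$ be the value of $r_c$ when the label was chosen. Then $r_c^\circ\le2r_c$. If the label is cheap, then $g_c(L)\ge(1-\gamma)r_c$. Otherwise $g_c(H\cap\mathcal E_c)\ge\gamma r_c/8$.
4. **Bounded Reductions.** All payments together total at most $2$, and
$$\sum_i(w_i-w'_i)\le\alpha\,\big(w(O)-w'(O)\big)+3\varepsilon f+\varepsilon .$$

Invariants 2 and 3 produce the slack that Finish needs. Invariant 4 bounds both the cost and the number of epochs.

### 4.2 Analysis of FairLocalRatio

**Lemma 3.** *Invariant 1 holds in every run, and all four invariants hold in a correct run. In a correct run, $Q$ is never empty.*

*Proof.* *Invariant 1.* Only Buy needs an argument. Suppose $i$ is bought and group $c$ pays. For any set $i'$, let $e=a_c(S_i\cap S_{i'}\cap U)$. The payment lowers $w'_{i'}$ by $t_ce$. Both $r_c$ and $g_c(i')$ drop by at least $e$, so the offer of $c$ to $i'$ drops by at least $t_ce$. For $i$ itself, every active group subtracts exactly its offer, so $w'_i$ becomes $0$. Retirement only removes offers. Finally, $r_c$ never increases, and it stays positive for a group that pays.

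*Invariant 2.* The quantity $g_c(O)-r_c=a_c(\mathrm{cov}(V\cup O))-k_c$ never decreases, and hence neither does $g_c(O)-2r_c$. The latter is nonnegative at retirement, either by a correct guess or because $r_c\le0$.

*Invariant 3.* When $c$ was labeled, Raise did not apply, so $t_c=\rho/r_c^\circ$. Prices never decrease. Writing $d=r_c^\circ-r_c$, the group has since paid at least $\rho d/r_c^\circ$. Its epoch has not ended, so $d<\gamma r_c^\circ/8$, and in particular $r_c^\circ\le2r_c$. Each value $g_c(B)$ has dropped by at most $d$. For a cheap label this gives $g_c(L)\ge r_c-\gamma r_c^\circ/2\ge(1-\gamma)r_c$. For the other labels it gives $g_c(H\cap\mathcal E_c)\ge\gamma r_c^\circ/8\ge\gamma r_c/8$.

It follows that the indicator vector of $L\setminus V$ lies in $Q$.

*Invariant 4.* Call a payment *wasted* if it is for an element outside $\mathrm{cov}(O)$. Fix a group $c$ that has paid, and consider the most recent time at which we guessed $g_c(O)<2r_c$. At that time

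$$a_c(\mathrm{cov}(V)\setminus\mathrm{cov}(O))\le a_c(\mathrm{cov}(V\cup O))-k_c=g_c(O)-r_c<r_c.$$

A group pays for each element at most once, and its price never decreases. So its wasted payments until then total at most $t_cr_c\le\rho$. All its later payments belong to one epoch. Each purchase takes less than $t_cr_c\le\rho$ from it, so these later payments total at most $\gamma\rho/8+\rho\le2\rho$. Over all groups, the wasted payments total at most $3\rho\ell=3\varepsilon$.

A payment that is not wasted lowers $w'(O)$ by at least its amount. Since $w'\ge0$, such payments total at most $1$. All payments therefore total at most $1+3\varepsilon\le2$.

Now compare each decrease in $\sum_iw'_i$ with the simultaneous decrease in $w'(O)$.

- For a payment that is not wasted, the ratio is at most $f$.
- For Reduce, it is at most $\alpha$, because $z(L\setminus V)>1/\alpha$.
- For a correct draw, it is $1$.

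The remaining decreases come from wasted payments, at most $3\varepsilon f$ in total, and from the first case of Buy, at most $\rho$ per group. □

The next lemma shows that Probe either has a good chance of drawing a set of $H$, or finds twins that rarely reuse any set.

**Lemma 4.** *Consider Probe in a run that is correct so far. (i) If a round finds no suitable twin, then $z(H\setminus V)>1$. (ii) If all $M$ rounds find one, then each $i\in\mathcal A$ lies in at most $4q_iM$ of these twins.*

*Proof.* (i) Suppose $z(H\setminus V)\le1$. Then $Z=H\setminus V$ satisfies the hypotheses of Lemma 2. By Invariant 3, $\mathrm{val}_c(Z,0)\ge1$ for every active group labeled medium or large. The promised $X$ has $w(X)\le1+\varepsilon$, $z(X)\le1+\varepsilon$, $w'(X)\le\hat w+\varepsilon$ and $g_c(X\cap\mathcal E_c)\ge(1-\varepsilon)\gamma r_c/8$ for these groups. So it is a suitable twin.

(ii) A round multiplies $u(\mathcal A)$ by $1+q_*z(T)\le1+2q_*\le2^{3q_*}$. Suppose $i$ lies in $n_i$ twins. Since $1+x\ge2^x$ on $[0,1]$,

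$$2^{n_iq_*/q_i}\le u_i\le m\,2^{3q_*M}\le2^{4q_*M}.\qquad\square$$

We now show that slack exists when the main loop ends. The algorithm need not construct the solution in this lemma, since Finish searches for an approximation to it.

**Lemma 5.** *When a correct run reaches Finish, there are a set $J$ of active groups, a collection $Z\subseteq\mathcal A$, and a vector $0\le x^*\le1$ on the cheap sets outside $V$ with the following properties, where $y_j=\min\{1,\sum_{i:j\in S_i}x_i^*\}$.*

1. *$\sum_{c\in J}(\sigma_c+1)^2\le3C\ell$. In particular, $D_c$ exists for every $c\in J$.*
2. *$w(Z)\le4$, $\ w'(Z)\le2w'(H)+8\varepsilon$, and $w'\cdot x^*\le w'(L)+\varepsilon$.*
3. *Every $c\notin J$ with $r_c>0$ satisfies*
$$g_c(Z)+\sum_{j\in U\setminus\mathrm{cov}(Z)}a_c(j)\,y_j\ge(1+\kappa)r_c.\tag{3}$$

*Proof.* Since Reduce did not apply, some $x\in Q$ has all coordinates at most $1/\alpha$. Let $T$ be uniform among the $M$ twins of the last Probe, or $T=\emptyset$ if $\mathcal A=\emptyset$. In the latter case, Invariant 3 shows that no active group is labeled medium or large.

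Put $\bar x_i=\Pr[i\in T]$, which is at most $4q_i$ by Lemma 4. Let $R$ contain each $i\in\mathcal A$ independently with probability $\varepsilon\bar x_i$. Define

$$Z=(H\setminus V)\cup T\cup R,\qquad x^*=\min\{1,\ \mathbf 1_{L\setminus V}+\varepsilon x\}.$$

Let $J$ be the set of groups with $r_c>0$ that violate (3).

The left side of (3) counts every element of $W=\mathrm{cov}(O)\cap U$ in full. So (3) holds whenever $a_c(W)\ge(1+\gamma)r_c$, and by Invariant 2 this includes all retired groups. Fix any other group $c$ with $r_c>0$. It is active and labeled. Write $r=r_c$ and $\sigma=\sigma_c$, so that $r\le a_c(W)<(1+\gamma)r$. For (3) it suffices to gain $\kappa r$ outside $W$. We claim that

$$\Pr[c\in J]\le C/(\sigma+1)^2.\tag{4}$$

*Cheap label.* Let $x(j)=\sum_{i:j\in S_i}x_i$, which is at most $f/\alpha=1/(1+\varepsilon)$. Since $x\in Q$,

$$\sum_{j\in U\setminus W}a_c(j)\,x(j)\ge(1-\gamma)r-\frac{(1+\gamma)r}{1+\varepsilon}\ge\gamma r.$$

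As $y_j\ge\varepsilon x(j)$, the gain is always at least $\varepsilon\gamma r\ge\kappa r$.

*Large label.* Every $i\in\mathcal E_c\cap\mathcal A$ has $\bar x_i\le16q_0/(\sigma+1)^2$. Each element lies in at most $f$ sets, so

$$\mathbb E\,a_c(\mathrm{cov}(T\cap\mathcal E_c)\cap W)\le 2r\cdot\frac{16fq_0}{(\sigma+1)^2}=\frac{\gamma r}{16(\sigma+1)^2}.$$

By Markov's inequality, this overlap exceeds $\gamma r/32$ with probability at most $2/(\sigma+1)^2$. Otherwise $T$, being a twin, gains at least $\gamma r/16-\gamma r/32\ge\kappa r$ outside $W$.

*Medium label.* By Invariant 3, $\mathcal E_c$ is nonempty, so $\sigma\ge1$. Let $U'=U\setminus(W\cup G_c)$. The greedy run that defined $G_c$ failed, and $r_c^\circ\le2r$. Therefore

$$a_c(G_c)<2r,\qquad a_c(S_i\cap U')<2r/\sigma\quad\forall i\in\mathcal E_c.$$

Let $\bar x(j)$ be the sum of $\bar x_i$ over the sets $i\in\mathcal E_c\cap\mathcal A$ containing $j$. Then $\bar x(j)\le4fq_0=\gamma/128$. Averaging the twin condition gives $\sum_{j\in U}a_c(j)\bar x(j)\ge\gamma r/16$. Hence

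$$\sum_{j\in U'}a_c(j)\,\bar x(j)\ge\frac{\gamma r}{16}-4r\cdot\frac\gamma{128}=\frac{\gamma r}{32}.$$

The collection $R\cap\mathcal E_c$ covers $j$ with probability at least $1-e^{-\varepsilon\bar x(j)}\ge\varepsilon\bar x(j)/2$. So $Y=a_c(\mathrm{cov}(R\cap\mathcal E_c)\cap U')$ has mean at least $\varepsilon\gamma r/64=2\kappa r$. The submodular tail bound with $b=2r/\sigma$ gives

$$\Pr[Y<\kappa r]\le e^{-\kappa\sigma/8}\le\frac{128}{\kappa^2\sigma^2}\le\frac C{(\sigma+1)^2}.$$

This proves (4). Consequently $\mathbb E\sum_{c\in J}(\sigma_c+1)^2\le C\ell$. Also $\mathbb E\,w(R)=\varepsilon\,\mathbb E\,w(T)\le2\varepsilon$. By Markov's inequality, some outcome satisfies both property 1 and $w(R)\le6\varepsilon$. Fix that outcome. Property 2 follows from $w(T)\le2$, $w'(T)\le w'(H)+2\varepsilon$, $w\cdot x\le1$ and $w'\le w$. Property 3 is the definition of $J$. □

**Lemma 6.** *A correct run returns a feasible collection of cost at most $(1+12\varepsilon)f$.*

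*Proof.* Take $J$, $Z$, $x^*$ and $y$ from Lemma 5. Since $w(Z)\le4$, we have $|Z|\le4/\lambda$ and $w'(Z)/8\le1/2$, so Lemma 2 applies. The promised $X$ has

$$w'(X)\le w'(Z)+2\kappa\le2w'(H)+9\varepsilon.$$

Since $(1-\kappa/2)(1+\kappa)\ge1$, the pair $(x^*,y)$ is feasible for the LP that Finish solves for $X$. Lemma 1 gives

$$w'(X')\le f\,(w'(L)+\varepsilon)+\ell\lambda\le f\,w'(L)+2\varepsilon f.$$

By (2), the collections $D_c$ with $c\in J$ cost at most $3C\ell\lambda=\varepsilon f$ in total.

Since $w'(V)=0$ and $f\ge2$, the resulting collection $B$ has $w'(B)\le f\,w'(O)+3\varepsilon f+9\varepsilon$. By Invariant 4,

$$w(B)\le w'(B)+\sum_i(w_i-w'_i)\le\alpha\,w(O)+6\varepsilon f+10\varepsilon\le(1+12\varepsilon)f.\qquad\square$$

**Lemma 7.** *Let $n_0=(1/\lambda+1)M+1$, and use $\zeta=1/(2n_0)$ in every call to Lemma 2. Then a run is correct with probability at least $2^{-O(\ell/\varepsilon^6)}$.*

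*Proof.* Consider a run that is correct so far. Every epoch after a group's first is preceded by an epoch with payments of at least $\gamma\rho/8$. By Invariant 4 there are at most $e_0=\ell+64\ell/\varepsilon^2$ epochs. Each involves one two-way guess and at most one three-way guess.

A drawn set is the only tight set, so it is bought immediately. Hence Probe is entered at most $|H|+1\le1/\lambda+1$ times, and Lemma 2 is called at most $n_0$ times.

We claim that the whole run is correct with probability at least

$$6^{-e_0}\cdot(1/\varepsilon+1)^{-(1/\lambda+1)}\cdot2^{-\ell}\cdot(1-\zeta)^{n_0}\cdot\prod_{i\in H}q_i.\tag{5}$$

Use backward induction over correct partial runs. The hypothesis is (5) with each exponent replaced by the unused allowance of guesses or calls of that kind, and with the product taken over $H\setminus V$. A guess or a call to Lemma 2 consumes its own factor. A purchase can only increase the product. At a draw, followed by its purchase, Lemma 4(i) gives

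$$\sum_{i\in H\setminus V}q_iz_i\prod_{i'\in H\setminus(V\cup\{i\})}q_{i'}=z(H\setminus V)\prod_{i\in H\setminus V}q_i\ge\prod_{i\in H\setminus V}q_i.$$

This proves the claim.

Since $(w_i/\lambda)^2\le e^{2w_i/\lambda}$, we have $\prod_{i\in H}q_i\ge(q_0/e^2)^{1/\lambda}$. Finally, $1/\lambda=O(\ell/(f\varepsilon^5))$ and $\log(1/q_0)=O(\log(f/\varepsilon))=O(f/\varepsilon)$. Thus (5) is $2^{-O(\ell/\varepsilon^6)}$. □

**Running time of our algorithm.** There are at most $m$ purchases. Between consecutive purchases, Raise and Label are each applied at most $\ell$ times, and Reduce or Probe at most once. Every call to Lemma 2 has $K=O(\ell/(f\varepsilon^5))$ and $\delta=\Omega(\varepsilon^2)$, so it takes time $2^{O(\ell/\varepsilon^6)}N^{O(1)}$.

All numbers have polynomial length. Indeed, each rule changes $(w',t)$ by an affine map whose coefficients have polynomial length independently of the current values. Here we use that $Q$ is defined from the original costs. Only polynomially many such maps are composed.

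By Lemmas 6 and 7, independent repetition finds a feasible collection of cost at most $(1+12\varepsilon)f$ times the budget. We can now add individual fairness.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there is a randomized algorithm for FairSC-IF with weighted, overlapping groups that runs in time $2^{O(\ell/\varepsilon^6)}N^{O(1)}$ and has the following guarantees. (i) Its expected cost is at most $(1+\varepsilon)f\cdot\mathrm{OPT}$, where $f$ is the larger of the frequency and $2$. (ii) It covers each element $j$ with probability at least $p_j$. (iii) It always meets every group requirement.*

*Proof.* If $\mathrm{OPT}=0$, the collection of all zero-cost sets is a solution. Otherwise $\mathrm{OPT}\ge2^{-N^{O(1)}}$, because it is the value of an LP with $|\mathcal P|+1$ rows and entries of polynomial length. The dual of that LP is

$$\max\{p\cdot\pi-\theta:\ \pi\ge0,\ \ \pi(\mathrm{cov}(B))-\theta\le w(B)\ \text{ for all feasible }B\}.\tag{6}$$

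Put $\beta=(1+12\varepsilon)(1+\varepsilon)f$. For now, assume that repeated FairLocalRatio succeeds whenever its budget suffices.

**Step 1.** Given a rational $\pi\ge0$, we find a feasible $B$ such that

$$w(B)/\beta-\pi(\mathrm{cov}(B))\le w(O)-\pi(\mathrm{cov}(O))\qquad\text{for every feasible }O.\tag{7}$$

Add a group with weights $\pi$, scaled to integers. Try budgets in a geometric sequence of ratio $1+\varepsilon$, from the least positive cost until $w([m])$ is exceeded. For each budget, binary search on the requirement of the new group. Count a trial as a success if it returns a collection that is feasible for all $\ell+1$ groups and costs at most $(1+12\varepsilon)f$ times the budget.

If $O$ fits the budget, then every requirement that $O$ meets is a success. The search therefore finds a $B$ with $\pi(\mathrm{cov}(B))\ge\pi(\mathrm{cov}(O))$. If $w(O)>0$, the least such budget also gives $w(B)\le\beta w(O)$. If $w(O)=0$, the collection of all zero-cost sets has both properties. Among all these candidates that are feasible, the one minimizing the left side of (7) satisfies (7).

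**Step 2.** For a target $\Lambda$, run the ellipsoid method on the system

$$\pi\ge0,\qquad p\cdot\pi-\theta\ge\Lambda,\qquad \pi(\mathrm{cov}(B))-\theta\le w(B)/\beta\ \text{ for all feasible }B.$$

Suppose $\Lambda>\mathrm{OPT}$. A point satisfying the first two conditions must violate a constraint of (6). By (7), Step 1 then returns a violated constraint of the present system. So the ellipsoid method ends with polynomially many constraints that are already inconsistent [Grötschel et al., 1988]. By LP duality, the corresponding collections support a fair lottery of cost less than $\beta\Lambda$, and we compute it.

Try all powers $\Lambda$ of $1+\varepsilon$ in the possible range, abandoning a target if Step 1 fails to separate. The cheapest lottery found costs at most $(1+\varepsilon)\beta\,\mathrm{OPT}$. Sample from it.

If no lottery is found, return all sets. Thus (ii) and (iii) hold regardless of any failure. Polynomially many further repetitions reduce the total failure probability below $\varepsilon\,\mathrm{OPT}/w([m])$. Rescaling $\varepsilon$ gives (i). □

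**Ex-post guarantees for similar individuals.** Duppala et al. [2026] also want the realized coverage to reflect the promises made within each class $\mathcal Q_i=\{j:p_j\in(q^{i+1},q^i]\}$. For a fixed base $q<1$, only $O(\log N)$ classes have $p(\mathcal Q_i)\ge1$. We can therefore add each of them as a group with requirement $\lfloor p(\mathcal Q_i)\rfloor$, at a polynomial overhead in time for fixed $\varepsilon$. This rules out any larger shortfall with certainty and needs no sparsity assumption. The benchmark is then the cheapest lottery that gives the same guarantee.

## 5 Optimality of the ratio and of the number of groups

Consider algorithms that run in time $g(\ell)N^{O(1)}$ for an arbitrary function $g$. Two known results show that they cannot improve the ratio of Theorem 1. For randomized algorithms, we use the randomized forms of the complexity assumptions.

- For each fixed frequency $f\ge2$, hypergraph vertex cover is NP-hard to approximate within any constant below $f$ under the Unique Games Conjecture [Khot and Regev, 2008]. This is a case with one group.
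- Under ETH, unit-cost multidimensional covering knapsack has no fixed-parameter approximation within any constant below $2$, even with both the dimension and the solution size as parameters [Lokshtanov et al., 2024, Theorem 1.5]. This is the case of disjoint sets and weighted groups.

The dependence on $\ell$ is also optimal. The proof, in Appendix B, applies the framework of Karthik et al. [2019].

**Theorem 2.** *Assume the randomized ETH. Let $A\ge1$ be any constant, and let $h(N)\to\infty$. FairSC-IF has no polynomial-time $A$-approximation on instances with $\ell\le h(N)\log N$, and no $A$-approximation running in time $2^{o(\ell)}N^{O(1)}$. Both statements hold even for disjoint sets, disjoint unweighted groups, unit costs and $p=0$.*

## A Omitted Proofs from Section 4

We first approximate sums of vectors. Ordinary trimming uses a grid of mesh $\delta/m$, which has too many points for our purposes. We use a coarse grid that is refined in only a few coordinates, and keep the partial solution closest to each grid point.

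**Lemma 8.** *Let $v_1,\dots,v_m\in[0,1]^d$ be rational and $\delta\in(0,1)$. Write $v_c(X)=\sum_{i\in X}v_{ic}$. In time $(2/\delta)^{O(d)}$ times a polynomial, one can compute a family $\mathcal F$ of $(2/\delta)^{O(d)}$ subsets of $[m]$ such that every $Z\subseteq[m]$ has some $X\in\mathcal F$ with*

$$\big|\min\{1,v_c(X)\}-\min\{1,v_c(Z)\}\big|\le\delta\qquad\forall c\in[d].$$

*Proof.* Let $\eta=\delta/2$ and $\theta_0=0$. For each *level* $j\ge1$, define

$$\omega_j=\eta2^{-j},\qquad\theta_j=\theta_{j-1}+\omega_j<\eta,\qquad h_j=\omega_j^2/4,\qquad\psi_j(e)=\frac{\max\{0,|e|-\theta_{j-1}\}^2}{h_j}.$$

The derivative of $\psi_j$ is $(2/h_j)$-Lipschitz. Hence every random variable $\xi$ with mean zero satisfies

$$\mathbb E\,\psi_j(e+\xi)\le\psi_j(e)+\mathbb E[\xi^2]/h_j.\tag{8}$$

A *template* declares each coordinate *full* or *open*. It gives each open coordinate a level $j_c$ and a center $s_c\in[0,2]$ that is a multiple of $h_{j_c}$. The levels must sum to at most $3d$. There are at most $2^{4d}$ choices of declarations and levels. A center at level $j$ has at most $9\cdot4^j/\eta^2$ possible values. So there are $(2/\delta)^{O(d)}$ templates.

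A set $X$ *fits* a template if $v_c(X)\ge1-\delta$ on the full coordinates and $|v_c(X)-s_c|\le\theta_{j_c}$ on the open ones. Its *score* is $\sum_{c\text{ open}}\psi_{j_c}(v_c(X)-s_c)$.

Set $\mathcal F_0=\{\emptyset\}$. To form $\mathcal F_i$, consider the candidates $X$ and $X\cup\{i\}$ for $X\in\mathcal F_{i-1}$. For each template, keep a fitting candidate of least score, if there is one. Return $\mathcal F_m$.

Fix $Z$ and let $Z_i=Z\cap[i]$. We show by induction that there are a template and an $X\in\mathcal F_i$ such that both $X$ and $Z_i$ fit, the full coordinates are exactly those with $v_c(Z_i)\ge1$, and

$$\sum_{c\text{ open}}j_c+\mathrm{score}(X)+\mathrm{score}(Z_i)\le d+2\sum_c\min\{1,v_c(Z_i)\}.\tag{9}$$

For $i=m$, this implies the lemma. For $i=0$, give every coordinate level $1$ and center $0$.

In the inductive step it suffices to exhibit a suitable candidate, since the candidate kept for the same template has no larger score. If $i\notin Z$, keep $X$ and the template. If $i\in Z$, use $X\cup\{i\}$ and change the template in three stages.

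First, declare full each open coordinate with $v_c(Z_i)\ge1$. There $v_c(X\cup\{i\})\ge1-2\eta=1-\delta$. The left side of (9) only loses terms.

Second, consider a remaining open coordinate at level $j$, and its two errors $v_c(X)-s_c$ and $v_c(Z_{i-1})-s_c$. If either exceeds $\theta_{j-1}+\omega_j/2$ in absolute value, raise the level to $j+1$. Before the change, that error contributed at least $1$ to a score. Afterwards both errors contribute $0$. So the left side of (9) does not increase. The center remains on the grid, because $h_{j+1}=h_j/4$. Now, at its current level $j$, every open coordinate has both errors at most $\theta_{j-1}+\omega_j/2$ in absolute value.

Third, in each open coordinate, round $v_{ic}$ at random to an adjacent multiple of $h_j$, preserving its mean. Add the result to $s_c$. As we pass to $X\cup\{i\}$ and $Z_i$, both errors change by the same $\xi$, where

$$\mathbb E\,\xi=0,\qquad|\xi|\le h_j\le\omega_j/2,\qquad\mathbb E[\xi^2]\le h_jv_{ic}.$$

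Thus both sets fit, and the new center lies in $[0,1+\eta]$. By (8), the expected increase of the left side of (9) is at most $2\sum_{c\text{ open}}v_{ic}$. The right side increases by at least this much, so some outcome preserves (9). In that outcome the levels sum to at most $3d$, so the template is valid. □

*Proof of Lemma 2.* Mark each set of $\mathcal A$ independently with probability $\delta/(2f)$. For each $c$, assign every element to the first marked set of $\mathcal A_c$ that contains it, if there is one. Give each marked set a vector with at most $\ell+3$ coordinates. Coordinate $c$ is the $b_c$-weight assigned to the set, and the other coordinates are its costs. Truncate all entries at $1$ and apply Lemma 8. This is one trial.

Fix $Z$ and $y$, and condition on all of $Z$ being marked. This has probability at least $(\delta/2f)^K$. Call an element *spoiled* if it lies in a marked set outside $Z$. Each element is spoiled with probability at most $\delta/2$.

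For each $c$, Markov's inequality shows that, with probability at least $1/2$, spoiled elements account for at most a $\delta$ fraction of $\mathrm{val}_c(Z,y)$. These $\ell$ events are decreasing in the marks outside $Z$. By Harris's inequality, they all hold with probability at least $2^{-\ell}$. Assume they do, and let $X$ be the approximation of $Z$ given by Lemma 8.

In each cost coordinate, the sum over $X$ is at most that of $Z$ plus $\delta$, which is below $1$. So no cost in $X$ was truncated, and the cost bounds follow.

For a group $c$, let $A_1$ and $A_2$ be the contributions to $\mathrm{val}_c(Z,y)$ of the unspoiled elements inside and outside $\mathrm{cov}(Z\cap\mathcal A_c)$, respectively. Elements of the first kind are assigned to sets of $Z$. Hence the weight assigned to $X$ is at least $\min\{1,A_1\}-\delta$. Elements of the second kind lie in no marked set of $\mathcal A_c$, so they contribute $A_2$ to $\mathrm{val}_c(X,y)$ as well. Since $A_1+A_2\ge(1-\delta)\mathrm{val}_c(Z,y)$,

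$$\mathrm{val}_c(X,y)\ge\min\{1,A_1+A_2\}-\delta\ge\min\{1,\mathrm{val}_c(Z,y)\}-2\delta.$$

The union of the families from $\lceil(2f/\delta)^K2^\ell\ln(1/\zeta)\rceil$ independent trials is the required list. □

## B Omitted Details from Section 5

*Proof of Theorem 2.* A Set Cover instance on $\ell$ points is an instance of the stated kind. Each point becomes a group with requirement $1$, and each set containing the point receives a private element of that group.

Under the randomized ETH and the sparsification lemma [Impagliazzo et al., 2001], there is $\mu>0$ such that 3-SAT with $n$ clauses has no bounded-error algorithm running in time $O(2^{\mu n})$. Fix a constant $k$, and split the clauses of a formula into $k$ blocks of at most $\lceil n/k\rceil$ clauses. Create a set $(u,\tau)$ for each block $u$ and each assignment $\tau$ to its variables that satisfies it. There are at most $k\,8^{\lceil n/k\rceil}$ sets.

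Let $t=\lceil k\log_2(2Ak)\rceil+1$. A *test* chooses, for each pair of blocks, $t$ independent uniformly random subsets of their shared variables. The *answer* of $(u,\tau)$ lists the parities of $\tau$ on the subsets chosen for the pairs containing $u$. A tuple $b=(b_1,\dots,b_k)$ of strings of this format is *accepting* if every two blocks report the same parities for their pair.

We use the hypercube gadget of Feige [1998]. For each test, create one point for each map $\chi$ from accepting tuples to $[k]$. The set $(u,\tau)$ covers this point if its answer equals $b_u$ for some accepting $b$ with $\chi(b)=u$.

A collection covers all points of a test exactly when it contains $k$ sets, one per block, whose answers form an accepting tuple. Such sets clearly cover every $\chi$. If there are no such sets, then each accepting $b$ has a block $\chi(b)$ in which no chosen set gives the answer $b_{\chi(b)}$. This $\chi$ is uncovered.

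If the formula is satisfiable, then $k$ sets cover all points of every test.

Suppose it is unsatisfiable, and fix a collection of at most $2Ak$ sets. Each choice of one set per block disagrees on some shared variable, so it is accepted with probability at most $2^{-t}$. There are at most $(2Ak)^k$ such choices. The collection therefore covers all points of a random test with probability at most $1/2$. There are $2^{O(n)}$ collections, so $O(n)$ independent tests defeat all of them with probability at least $0.9$. Here and below, constants may depend on $A$ and $k$.

Each test has a constant number of points, so $\ell=O(n)$. After padding with empty sets, we have $2^{n/k}\le N\le2^{3n/k}n^{O(1)}$. Hence $\ell=O(\log N)$, which is at most $h(N)\log N$ for large $n$.

For a satisfiable formula, an $A$-approximation returns a cover of at most $2Ak$ sets with probability at least $1/2$. A constant number of runs therefore decides satisfiability with bounded error. If the algorithm takes time $N^{\nu}$ or $2^{o(\ell)}N^{\nu}$ for a constant $\nu\ge1$, the total time is $2^{3\nu n/k+o(n)}$. Choosing $k>3\nu/\mu$ gives a contradiction. □
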